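# The Earliest Cutoff of Friction in the Adiabatic Response of Quantum Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the leading correction to the adiabatic approximation, the friction exerted by a fast quantum system is proportional to the finite time integral of the force autocorrelation function. If the mean square matrix element of the force is independent of the spectrum, the averaged integral is known to vanish identically after one Heisenberg time for the Gaussian unitary ensemble (GUE), and after two for the symplectic ensemble (GSE). Under the same assumption, the earliest such cutoff over all stationary level sequences is determined here to within one Heisenberg time. For every even repulsion exponent $\beta$ it lies between $j/\pi-1$ and $j/\pi$, where $j$ is the first positive zero of the Bessel function $J_{(\beta-1)/2}$. For large $\beta$ this is earlier than in the $\beta$-ensembles by a factor tending to $\pi$. In the nearest neighbor approximation the earliest cutoff is found exactly. It is also shown that arbitrarily small displacements of the GUE levels can make the friction vanish strictly before the Heisenberg time.

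## 1 Introduction

A slow coordinate $X$ that drives a fast, classically chaotic system loses energy to it. Berry and Robbins [1] showed that this friction disappears, to first order in the velocity, when the fast system is quantized. For an initial eigenstate $|n\rangle$ of the fast Hamiltonian $H(X)$, the correlation function of the force is

$$
\sum_{m\ne n}|\langle n|\partial_XH|m\rangle|^2\cos[(E_n-E_m)t/\hbar]. \tag{1}
$$

Auslaender and Fishman (AF) [2] followed the crossover through the integral of (1) up to a finite time. In their random matrix model its average vanishes identically after the Heisenberg time $T_H$ for GUE, and after $2T_H$ for GSE. The question addressed here is how much earlier this can happen for other level statistics.

As in [2], it is assumed throughout that the mean square of the matrix elements in (1), given the spectrum, is a constant $\sigma^2$. Energy is measured in mean level spacings, the time $\tau$ in units of $T_H$, and (1) in units of $\sigma^2$. A *spectrum* will mean a simple stationary point process $\{x_n\}$ on the line, of unit density, whose counts in bounded intervals have finite variance. Its two-level function is the even measure $R$ defined by

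$$
\int f\,dR=\Big\langle\sum_{x_n\in[0,1]}\ \sum_{m\ne n}f(x_m-x_n)\Big\rangle .
$$

With $\hat f(\tau)=\int f(x)e^{-2\pi i\tau x}dx$, the average of (1) and its time integral are

$$
C=\hat R=K+\delta-1,\qquad I(\tau)=\frac12\int_{[-\tau,\tau]}dC. \tag{2}
$$

The form factor $K$ is a nonnegative measure, since $\int|\hat f|^2dK$ is the variance of $\sum f(x_n)$ [3].

A time $T$ will be called a *cutoff* if $I(\tau)=0$ for all $\tau>T$. As shown in Section 2.1, a cutoff forces $R(x)\sim\mathrm{const}\cdot x^\beta$ at the origin, with an even exponent $\beta\ge2$. Let $T_\beta$ be the infimum of the cutoffs of all spectra with exponent $\beta$.

The earliest cutoffs previously known to us are those of the $\beta$-ensembles. Forrester's integral formula for their two-level function at even $\beta$ (Eq. (4.4) of [4]) gives the cutoff $\beta/2$, which includes both values found by AF. In the other direction, level repulsion imposes sum rules on $K$, discussed by Buijsman, Cheianov and Gritsev [5] and by Winer and Swingle [6]. These do not decide which form factors belong to actual spectra. That is an instance of the realizability problem for point processes [7], studied by Lagarias and Rodgers [8] for correlations prescribed inside a band. Here the form factor is prescribed outside a band.

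To state the results, put $d=\beta+1$ and let $j$ be the first positive zero of $J_{(\beta-1)/2}$. Then $j^2$ is the lowest Dirichlet eigenvalue of the unit ball in $\mathbb R^d$. Let $\lambda_d$ be the lowest eigenvalue of $(-\Delta)^{1/2}$ in this ball, with zero exterior condition.

**(A)** *For every even $\beta\ge2$,*

$$
\frac j\pi-1\ \le\ T_\beta\ \le\ \frac{\lambda_d}{\pi}\ <\ \frac j\pi . \tag{3}
$$

*Every $T>\lambda_d/\pi$ is a cutoff of a mixing spectrum with exponent $\beta$. Moreover,*

$$
\tfrac12\le T_2<0.877,\qquad \tfrac34\le T_4<1.315 . \tag{4}
$$

The standard expansion of Bessel zeros turns (3) into

$$
T_\beta=\frac{\beta}{2\pi}+\frac{|a_1|}{2^{2/3}\pi}\,\beta^{1/3}+O(1), \tag{5}
$$

where $a_1=-2.338\ldots$ is the first zero of the Airy function.

**(B)** *In the nearest neighbor approximation of AF, Eq. (9) below, the earliest cutoff among spacing densities with unit mean and even exponent $\beta$ is exactly $\lambda_d/\pi$.*

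**(C)** *For every $\eta>0$ and all sufficiently small $\epsilon>0$, there is a spectrum with exponent $2$, obtained by displacing each level of the bulk GUE process by at most $\eta$, such that $I(\tau)$ has its GUE value $(1-\tau)^2/2$ for $0\le\tau\le1-3\epsilon$ and vanishes for $\tau\ge1-\epsilon$.*

In Section 2 the lower bounds and (B) are derived. In Section 3 the spectra required for (A) are constructed, and in Section 4 (C) is proved. The results are discussed in Section 5.

## 2 Lower bounds on the cutoff

### 2.1 The cutoff and the two-level function

Let $\mathcal B_T^\beta$ be the linear space of real, even, bounded functions that have Fourier transform supported in $[-T,T]$ and are $O(x^\beta)$ at the origin.

By (2), $T$ is a cutoff exactly when the even measure $C$ is supported in $[-T,T]$ and has total mass zero. In that case $R$ has the density

$$
R(x)=\int_{[-T,T]}e^{2\pi i\tau x}\,dC(\tau).
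$$

This function is bounded, even and entire, and it vanishes at $0$. It is not identically zero, because $C$ has an atom at the origin. Its zero therefore has a finite even order $\beta$, and $R\in\mathcal B_T^\beta$. Conversely, a spectrum with $R\in\mathcal B_T^\beta$ has the cutoff $T$.

The first two sum rules give the lower bounds in (4). From $R(0)=0$ and $K\ge0$,

$$
0=\int dC\ge1-2T .
$$

If $\beta\ge4$, then also $R''(0)=0$, so

$$
0=\int(1-\tau^2/T^2)\,dC\ge1-4T/3 .
$$

### 2.2 The cutoff predicted from the nearest neighbor spacings

For $u\in L^2(\mathbb R^d)$ supported in the unit ball, let $G(y)=\int u(\xi)e^{iy\cdot\xi}d\xi$. The variational characterizations of the two eigenvalues are

$$
\lambda_d=\min_u\frac{\int|y||G|^2}{\int|G|^2},\qquad j^2=\min_u\frac{\int|y|^2|G|^2}{\int|G|^2}. \tag{6}
$$

The first minimizer is radial and nonnegative [9]. Inserting the second minimizer into the first quotient gives $\lambda_d<j$, by the strict Cauchy–Schwarz inequality. Dyda, Kuznetsov and Kwaśnicki [9] found $\lambda_3=2.7547547\ldots$, and their Eq. (17) gives $\lambda_5/\pi<1.315$. Thus the upper bounds in (4) follow from (3).

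We now show that every nonnegative integrable $P\in\mathcal B_S^\beta$ satisfies

$$
\int|x|P\,dx\ge\frac{\lambda_d}{\pi S}\int P\,dx, \tag{7}
$$

$$
\int x^2P\,dx\ge\Big(\frac j{\pi S}\Big)^2\int P\,dx. \tag{8}
$$

Inequality (8) is the radial form of a theorem of Ehm, Gneiting and Richards [10]. One argument gives both.

The function $P(x)/x^\beta$ is entire of exponential type at most $2\pi S$, and it is bounded and nonnegative on the real line. By the Fejér–Riesz–Akhiezer theorem ([11], Section 7.5) it equals $|F(x)|^2$ there, with $F$ entire of type at most $\pi S$. Let $F_e,F_o$ be the even and odd parts of $F$. Since $P$ is even, $P=x^\beta(|F_e|^2+|F_o|^2)$. On $\mathbb R^d$ define

$$
G(y)=F_e(|y|)+\sqrt d\,y_1\,F_o(|y|)/|y| .
$$

The mean of $|G|^2$ over the sphere of radius $x$ is $P(x)/x^{d-1}$. Hence $G\in L^2$, and the radial distribution of $|G|^2$ is proportional to $P$.

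Both $F_e(w)$ and $F_o(w)/w$ are entire functions of $w^2$, so $G$ extends to an entire function on $\mathbb C^d$. For complex $z$ one has $|z\cdot z|^{1/2}\le\sup|z\cdot\xi|$, where the supremum is over real unit vectors. The Paley–Wiener theorem ([12], Theorem III.4.9) therefore shows that $G$ is the transform of a function supported in the ball of radius $\pi S$. Rescaling (6) gives (7) and (8).

If only adjacent levels are kept in (1), and their spacing has a density $P$ of unit mean, the friction integral becomes [2]

$$
I_{nn}(\tau)=\frac1\pi\int_0^\infty P(s)\frac{\sin2\pi\tau s}{s}\,ds. \tag{9}
$$

Its derivative is the Fourier transform of $P(|x|)$. As in Section 2.1, a cutoff $T$ with exponent $\beta$ means that $P(|x|)\in\mathcal B_T^\beta$, with a zero of exact order $\beta$. Then (7) gives $T\ge\lambda_d/\pi$.

For the converse, let $G$ belong to the first minimizer in (6), and regard it as an even function of the radius. It has type at most $1$, and $G(0)>0$. The density $P(s)\propto s^\beta G(\lambda_ds)^2$ has unit mean, exponent $\beta$ and cutoff $\lambda_d/\pi$. This proves (B).

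### 2.3 The contribution of all the levels

The full two-level function is not integrable, so it must be localized before (8) is applied. We use the function that Cohn and Elkies [13] gave for sphere packing in one dimension:

$$
g(x)=(1-x^2)\psi(x)^2,\qquad\psi(x)=\frac{\sin\pi x}{\pi x(1-x^2)} .
$$

Its transform vanishes for $|\tau|>1$, and for $|\tau|\le1$ it is

$$
\hat g(\tau)=1-|\tau|+\frac{\sin2\pi|\tau|}{2\pi}\ge0 .
$$

In particular $g(0)=\hat g(0)=1$. For a spectrum with cutoff $T$ and exponent $\beta$, Eq. (2) gives

$$
\int gR\,dx=\int\hat g\,dC=\int\hat g\,dK+\hat g(0)-g(0)\ge0. \tag{10}
$$

Since $\psi$ is entire of type $\pi$, the nonnegative integrable function $P=R\psi^2$ belongs to $\mathcal B_{T+1}^\beta$. Inequality (10) states that $\int x^2P\le\int P$. Comparison with (8) gives $j\le\pi(T+1)$, which is the lower bound in (3).

## 3 Spectra with an early cutoff

The conditions $R\ge0$ and $K\ge0$ do not ensure that a spectrum exists. For example, $R=1-\sin(\pi x)/(\pi x)$ satisfies both and would have the cutoff $1/2$. Its number variance tends to $2/\pi^2$, whereas a count with half-integer mean has variance at least $1/4$ (Yamada's condition, see [7]). The upper bound in (3) therefore requires a construction.

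### 3.1 A ladder model

Fix $T>\lambda_d/\pi$. Shrinking the first minimizer in (6) slightly and mollifying it gives a smooth, radial, nonnegative $u$ in the unit ball whose quotient is less than $\pi T$. With the corresponding $G$, put

$$
p(x)\propto x^\beta G(\pi Tx)^2,\qquad\int_0^\infty p\,dx=1 .
$$

This is a Schwartz function in $\mathcal B_T^\beta$, with a zero of exact order $\beta$ and with mean $\mu=\int_0^\infty xp\,dx<1$.

Consider equally spaced levels, as in the model of Berry and Robbins [1], whose common spacing is drawn from $p$. The distance between $k$th neighbors has density $p_k(x)=p(x/k)/k$, which is again in $\mathcal B_T^\beta$. A single infinite ladder of this kind has a random density, and so does not have a definite Heisenberg time. We shall join finite ladders, and add pairs of levels to cancel the effect of the joints.

The reference density for the pairs is

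$$
\rho_0(x)\propto x^\beta\left[\frac1{(bx)^2}\Big(1-\frac{\sin bx}{bx}\Big)\right]^{(\beta+4)/2},\qquad b=\frac{4\pi T}{\beta+4},
$$

normalized on $(0,\infty)$. It belongs to $\mathcal B_T^\beta$ and is bounded above and below by positive multiples of $\min(x^\beta,x^{-4})$. Let $\mathcal D$ be the set of even continuous functions $\rho$ with $|\rho-\rho_0|\le\rho_0/2$ and $\int_0^\infty\rho=1$. It is complete in the metric $\sup_{x\ne0}|\rho-\rho'|/\rho_0$.

Take a large integer $n$ and $\rho\in\mathcal D$. A *block* is, with equal probabilities, one of the following:

- a ladder of $n$ levels with common spacing drawn from $p$;
- a pair of levels with separation drawn from $\rho$.

Independent blocks are placed in succession, separated by independent gaps of density $q(x)=q_1(x/\sqrt n)/\sqrt n$. Here $q_1$ is a fixed smooth probability density supported in $[1,2]$.

The stationary version of this regenerative process is mixing, because its cycle length is absolutely continuous with finite mean [3]. Its local counts are bounded. Its mean level spacing satisfies, uniformly in $\rho$,

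$$
\bar s=\frac{(n-1)\mu+O(\sqrt n)}{n+2}<1\quad\text{for large }n. \tag{11}
$$

Let $f$ be the law of the length of a block. Let $a$ be the mean counting measure of its levels, measured from either end. Writing $v^+$ for the restriction of $v$ to $x>0$,

$$
f=\tfrac12(p_{n-1}^++\rho^+),\qquad a=\delta+\tfrac12\sum_{k=1}^{n-1}p_k^++\tfrac12\rho^+ .
$$

Counting pairs of levels per block, the density $R_n$ of other levels seen from a typical level is given by

$$
(n+2)R_n(x)=\sum_{k=1}^{n-1}(n-k)p_k(x)+\rho(x)+2Z(x)+2Z(-x), \tag{12}
$$

$$
Z=\sum_{m\ge0}a*a*q*(f*q)^{*m}. \tag{13}
$$

The $m$th term of (13) counts pairs whose blocks are separated by $m$ others. The function $Z$ vanishes for $x<\sqrt n$. It is bounded, since $\sum_m(f*q)^{*m}$ gives mass at most one to any interval shorter than $\sqrt n$.

### 3.2 Cancellation of the correlations between blocks

We now choose $\rho$ so that (12) lies exactly in $\mathcal B_T^\beta$. Call a quantity *negligible* if it is $O(n^{-M})$ for every $M$, uniformly over $\mathcal D$.

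Fix an even Schwartz function $\chi$ whose transform is supported in $[-T,T]$ and equals one near the origin. Put $\tilde q=q-\chi*q$. Its transform $(1-\hat\chi(\tau))\hat q_1(\sqrt n\,\tau)$ is negligible in every Schwartz seminorm, and hence so is $\tilde q$. Define $\tilde Z$ by (13) with every $q$ replaced by $\tilde q$.

The norm

$$
\|\alpha\delta+v\|=|\alpha|+\sup_x(1+|x|)^4|v(x)|
$$

is submultiplicative under convolution up to an absolute constant. Since $\|p_k^+\|=O(k^3)$, both $\|a\|$ and $\|f\|$ are $O(n^4)$. The series for $\tilde Z$ therefore converges geometrically for large $n$.

Derivatives can be placed on the first factor $\tilde q$, so $\|\tilde Z^{(i)}\|$ is negligible for $0\le i\le\beta$. Replacing one factor at a time in each term shows that the maps $\rho\mapsto\tilde Z^{(i)}$ also have negligible Lipschitz constants.

Corresponding terms of $Z$ and $\tilde Z$ have equal transforms outside $[-T,T]$, and both series converge as tempered distributions. Hence the transform of $Z-\tilde Z$ is supported in $[-T,T]$.

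The zero at the origin must also be preserved. Fix an even Schwartz function $\theta=1+O(x^\beta)$ with transform supported in $[-T,T]$. One is obtained from any even Schwartz function in this band that is nonzero at $0$, by multiplying it by a Taylor polynomial of its reciprocal. Put

$$
e(x)=2\tilde Z(x)+2\tilde Z(-x),\qquad e_*=e-\theta Q,
$$

where $Q$ is the Taylor polynomial of $e$ at $0$ of degree less than $\beta$.

Taylor's theorem for $|x|\le1$, and the bound on $\|e\|$ for $|x|\ge1$, show that $\sup|e_*|/\rho_0$ is negligible. So is the Lipschitz constant of $\rho\mapsto e_*$ in this norm. Furthermore,

$$
2Z(x)+2Z(-x)-e_*(x)\in\mathcal B_T^\beta, \tag{14}
$$

because this bounded even function has its transform in $[-T,T]$ and equals $-e_*$ near the origin.

For large $n$ the map

$$
\rho\longmapsto\Big(1+\int_0^\infty e_*\,dx\Big)\rho_0-e_*
$$

is therefore a contraction of $\mathcal D$ into itself. At its fixed point $\rho+e_*$ is a multiple of $\rho_0$. By (12) and (14), $R_n\in\mathcal B_T^\beta$. The exponent is exactly $\beta$, because $(n+2)R_n\ge(n-1)p$.

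Rescaling to unit density gives $R(x)=\bar sR_n(\bar sx)$. This spectrum has the cutoff $\bar sT$, which is less than $T$ by (11). The proof of (A) is complete.

## 4 A small deformation of GUE

The ladder spectra look very different from those of random matrices. An early cutoff is now produced arbitrarily close to GUE, for which

$$
R_G(x)=1-\Big(\frac{\sin\pi x}{\pi x}\Big)^2,\qquad K(\tau)=\min(|\tau|,1).
$$

We work with the circular unitary ensemble of $N$ levels on a circle of length $N$, whose limit is the bulk GUE process. Its density is proportional to $\prod_{m<n}e^{U(x_m-x_n)}$, with $U(x)=2\log|\sin(\pi x/N)|$. In terms of distance on the circle, and uniformly in $N$,

$$
U'(x)=O(|x|^{-1}),\qquad U''(x)=O(|x|^{-2}). \tag{15}
$$

### 4.1 Windows in which the levels are independent

Fix $\ell>0$ and $k\in\{1,2\}$. Let $\varpi$ be the probability density for $k$ levels in an interval of length $\ell$ that is uniform if $k=1$ and proportional to $(u_1-u_2)^2$ if $k=2$. For $D\ge2\ell$, take windows $W_i$ of length $\ell$ centered at $z_i=iD$, $0\le i<\lfloor N/D\rfloor$.

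We show that, with the help of extra randomness, some windows can be declared *free* so that:

1. Given the set of free windows and all levels outside them, each free window contains $k$ levels distributed according to $\varpi$, independently of the others.
2. For each fixed $m\ge1$ and all large $N$, the windows $W_i$ and $W_{i+m}$ are both free with probability at least $c$. The constant $c>0$ depends only on $\ell$.

The method is the auxiliary bond representation of Edwards and Sokal [14]. Call a window occupied if it contains exactly $k$ levels. Condition on the set of occupied windows and on all levels outside them, and let $\xi_i$ denote the levels in the occupied window $W_i$. Their conditional density is proportional to

$$
\prod_i\varpi(\xi_i)\,y_i(\xi_i)\prod_{i<l}e^{\phi_{il}(\xi_i,\xi_l)}, \tag{16}
$$

where

$$
\log y_i=\sum_{u\in\xi_i}\ \sum_{x\notin W_i}U(u-x^*),
$$

$$
\phi_{il}=\sum_{u\in\xi_i,\,v\in\xi_l}\big[U(u-v)-U(u-z_l)-U(z_i-v)+U(z_i-z_l)\big]+\mathrm{const}.
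$$

Here $x$ runs over levels, with $x^*=z_l$ if $x$ lies in an occupied window $W_l$, and $x^*=x$ otherwise. The constant is chosen so that $\min\phi_{il}=0$. By (15), $\phi_{il}=O(\ell^2/|z_i-z_l|^2)$, so $\sum_l\phi_{il}=O(1)$.

Given the levels, make the following choices independently. Cut the link between each two occupied windows with probability $e^{-\phi_{il}}$, and mark each occupied window with probability $\min y_i/y_i(\xi_i)$. A window is free if it is marked and all its links are cut. When (16) is multiplied by the probabilities of these choices, the levels of a free window appear only through $\varpi(\xi_i)$. This proves property 1.

For property 2, let $W_i^+$ be the interval of length $2\ell$ centered at $z_i$. Consider the event that $W_i$ and $W_{i+m}$ are occupied and that $W_i^+\cup W_{i+m}^+$ contains no other level. As $N\to\infty$ its probability tends to the corresponding GUE probability, a continuous function of $r=mD$.

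This function is positive, because the GUE Janossy densities on bounded sets are positive at distinct points. It has a positive limit as $r\to\infty$, because the GUE process is mixing (see [15] for these standard facts). It is therefore bounded below on $r\ge2\ell$.

Next put

$$
\Gamma_i=\sup_{u\in W_i}\Big|\sum_{x\notin W_i^+}U'(u-x)\Big| .
$$

At $u=z_i$ the sum has mean zero by symmetry. Its variance is at most $\int_{|x|>\ell}U'^2$, since the form factor of the circular ensemble is at most one. Its variation over $W_i$ has bounded mean by (15). Hence $\langle\Gamma_i\rangle$ is bounded in terms of $\ell$.

By Markov's inequality, the event above keeps a probability bounded below when we also require $\Gamma_i,\Gamma_{i+m}\le A$, for a large $A$ depending on $\ell$. Replacing $x$ by $x^*$ changes the sum in $\Gamma_i$ by $O(1/\ell)$. On the resulting event, $\log y_i$ and $\log y_{i+m}$ thus have bounded oscillation. Both windows are then marked, and all their links cut, with probability bounded below. This proves property 2.

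### 4.2 Small changes of the two-level function

Fix $\eta\le1$. Let $\mathcal R$ be the set of two-level measures obtained from the GUE process by jointly stationary displacements of size at most $\eta$. Coincident levels are allowed for the moment.

The set $\mathcal R$ is convex. It is closed under vague convergence, because the displacements lie in a compact set and the local counts have bounded third moments. For the same reason it contains the limits, as $N\to\infty$, of the two-level measures of circular ensembles displaced by at most $\eta$ and then rotated uniformly.

We show that there is $\delta_0>0$ such that

$$
R_G+h\in\mathcal R \tag{17}
$$

whenever $h$ is real and even, $\hat h$ is supported in $1/2\le|\tau|\le1$, $h(0)=0$ and $\|h\|_1\le\delta_0$.

Put $\ell=\eta/4$, and let $\kappa$ be a smooth even probability density supported in $[-\ell/2,\ell/2]$. The function $v=-(\kappa*\kappa)''$ has transform $4\pi^2\tau^2\hat\kappa^2$, which is positive for $0<|\tau|\le1$. Choose an even Schwartz function $\zeta$ with $\hat\zeta=1/\hat v$ on $1/2\le|\tau|\le1$. Then $h=v*\alpha$, where $\alpha=\zeta*h$ and $\|\alpha\|_1=O(\|h\|_1)$.

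Split $h=h_1+h_0$, where

$$
h_1(x)=\int_{2\ell}^\infty\alpha(r)\,[v(x-r)+v(x+r)]\,dr,
$$

$$
h_0=-\Psi'',\qquad\Psi=\kappa*\kappa*(\alpha\,1_{|r|<2\ell}).
$$

Since $h_1$ vanishes near the origin, $h_0(0)=0$.

*Distant pairs.* Write $r\ge2\ell$ as $r=mD$, with $m$ an integer and $2\ell\le D<4\ell$. Use windows of length $\ell$ with $k=1$, and couple $W_i$ with $W_{i+m}$ whenever $\lfloor i/m\rfloor$ is even. The couples are disjoint, and their density tends to $1/(2D)$.

If both windows of a couple are free, resample their levels from

$$
\ell^{-2}+t_i\,\kappa'(u-z_i)\,\kappa'(u'-z_{i+m}),\qquad t_i=\frac{tc}{\Pr(\text{both are free})},
$$

independently for different couples. By property 2 this is a probability density for $|t|\le(\ell\|\kappa'\|_\infty)^{-2}$.

Its marginals remain uniform. By property 1, the mean contribution to the two-level measure changes only for the coupled pairs. In the limit the total change is $tc\,[v(x-r)+v(x+r)]/(2D)$. Therefore

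$$
R_G\pm c_1[v(x-r)+v(x+r)]\in\mathcal R,
$$

with $c_1>0$ independent of $r$. Convexity and closedness give $R_G+2h_1\in\mathcal R$ when $\|h\|_1$ is small.

*Close pairs.* With $x=u_1-u_2$ and $y=(u_1+u_2)/2$, define

$$
M(u_1,u_2)=\partial_{u_1}\partial_{u_2}\left[\Psi(x)\kappa(y)+\frac{\Psi(0)}{8\kappa(0)}\,x^2\kappa(x)\,\kappa''(y)\right].
$$

This symmetric function is supported in $[-2\ell,2\ell]^2$, and both its marginals vanish. Since $\partial_{u_1}\partial_{u_2}=\frac14\partial_y^2-\partial_x^2$,

$$
\int M\,dy=h_0(x),\qquad M\big|_{x=0}=h_0(0)\kappa(y)=0 .
$$

It is even in $x$, and each of its derivatives is $O(\|h\|_1)$. Hence $|M|=O(\|h\|_1)\,(u_1-u_2)^2$.

Use windows of length $4\ell=\eta$, with $k=2$ and $D=8\ell$. Resample each free window from $\varpi+t_iM$, centered on that window, with $t_i=D/\Pr(W_i\text{ is free})$. For small $\|h\|_1$ this is a probability density with the same marginals as $\varpi$. Only pairs within one window are affected, and both orderings are counted. The limiting change is therefore $2h_0$, so $R_G+2h_0\in\mathcal R$.

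Averaging the two constructions proves (17).

### 4.3 Moving the plateau

Let $\varphi$ be the piecewise linear function through $(0,0)$, $(1,1)$, $(2,-1)$ and $(3,0)$ that vanishes outside $[0,3]$. For $\epsilon<1/6$ define

$$
\hat h(\tau)=\epsilon\,\varphi\Big(\frac{1-|\tau|}{\epsilon}\Big).
$$

Then $h(0)=0$, because $\int\varphi=0$. Also $\|h\|_1\le2\epsilon\|\hat\varphi\|_1$, and $\hat\varphi$ is integrable. For small $\epsilon$, (17) gives a process with two-level function $R_G+h$. This measure has no atom at zero, so the process is simple.

Its form factor is $\min(|\tau|,1)+\hat h(\tau)$. This equals $|\tau|$ for $|\tau|\le1-3\epsilon$, and it equals one for $|\tau|\ge1-\epsilon$. Since $R_G(0)+h(0)=0$, the time $1-\epsilon$ is a cutoff. Finally $h''(0)=O(\epsilon^2)$, while $R_G''(0)=2\pi^2/3$, so the exponent remains $2$. This proves (C).

## 5 Summary and Discussion

The earliest exact cutoff of the averaged friction integral has been located, for every possible repulsion exponent, in an interval shorter than one Heisenberg time. The same bounds hold for the onset of an exact plateau in the form factor of a spectrum with level repulsion.

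None of the even $\beta$-ensembles is optimal. For $\beta=2$ one has $j=\pi$, and the last inequality in (3) is strict. For $\beta\ge4$, the trial function $1-|\xi|^2$ in (6) gives $j^2\le d(d+4)/2<(\pi\beta/2)^2$. By (C), GUE is not optimal even among its own small deformations.

The leading term of (5) has a simple heuristic meaning. A function in $\mathcal B_T^\beta$ behaves like a Bessel function of high order, and stays small up to a distance of about $\beta/(2\pi T)$. An early cutoff thus acts as a hard core between levels, and this core cannot exceed the mean spacing.

The dominance of nearest neighbors observed by AF also takes a precise form for this problem. Their approximation predicts the optimum $\lambda_d/\pi$. Actual spectra approach this value, and the more distant levels cannot improve it by more than one Heisenberg time.

The exact values of $T_\beta$, including $T_2$, remain undetermined, and the admissible size of $\epsilon$ in (C) was not estimated. The results concern ensemble averages with spectrum-independent mean square matrix elements. It is not claimed that the constructed spectra arise from quantizing classically chaotic systems.
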